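# A Reduction of the Elastic Net to Hard-Margin SVMs in 2n+1 Dimensions, and Its Exponential Price

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhou et al. showed that an Elastic Net with $n$ observations and $p$ features is a support vector machine (SVM) with *squared* hinge loss on $2p$ samples in $n$ dimensions. For the ordinary hinge loss or a hard margin, the best known reduction has $n+p$ dimensions. We study how much of this gap is necessary. First, we prove that every Elastic Net is exactly a hard-margin SVM in $2n+1$ dimensions, however large $p$ is. This is optimal among reductions that preserve the objective value and use the response as a translation. The construction rests on a new theorem about folding unions of subspaces flat. Second, we prove that the saving is expensive. For a random design, every exact, linearly decoded reduction to a hinge-loss SVM in dimension $d\le p^{1-\Omega(1)}$ needs $(p/d)^{(1-o(1))n}$ samples. With polynomially many samples and $n\gg\log^2p$, it needs dimension $(1-o(1))p$.

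## 1 Introduction

The Elastic Net [2] is most often applied when features far outnumber observations. The SVEN reduction of Zhou et al. [1] suits this setting, because the dimension of its SVM does not depend on $p$. It does, however, require the squared hinge loss, whereas many SVM solvers implement only the ordinary hinge loss.

There is a known route to such solvers. Zou and Hastie [2, Lemma 1] turn the Elastic Net into a Lasso by appending $p$ rows to the design, and Jaggi [3] turns the Lasso into a hard-margin SVM. The dimension becomes $n+p$. This looks unavoidable, since the ridge penalty has rank $p$, and the Elastic Net can select all $p$ features while a hard-margin SVM in dimension $d$ needs only $d$ support vectors.

We ask whether SVEN can be improved by dropping the squared hinge while keeping the dimension small. There are three results: 1. the $p$ appended rows can be replaced by $n+1$ rows (Theorem 1); 2. no further row can be removed (Theorem 4); 3. any substantial saving over $p$ dimensions forces an enormous number of samples (Theorem 5). The table summarizes the situation for $p\ge n^{1+\Omega(1)}$ and $n\gg\log^2p$.

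| Reduction | Loss | Dimension | Samples |
|---|---|---|---|
| SVEN [1] | squared hinge | $n$ | $2p$ |
| [2] with [3] | hard margin | $n+p$ | $2p$ |
| Theorem 1 | hard margin | $2n+1$ | finite |
| Any (Theorem 5) | hinge or hard margin | $O(n)$ | at least $(p/n)^{(1-o(1))n}$ |
| Any (Theorem 5) | hinge or hard margin | at least $(1-o(1))p$ | $p^{O(1)}$ |

## 2 Notation and Background

We write $\|\cdot\|$ for the Euclidean and spectral norms, $|\cdot|_1$ for the L1 norm, and $a_\pm=\max(\pm a,0)$. The $j$-th *column* of $X$ is $x_j$, and $X_S$ consists of the columns indexed by $S$.

**Elastic Net.** For $X\in\mathbb R^{n\times p}$, $y\in\mathbb R^n$ and $\lambda_2,t>0$, let $\beta^*(y)$ be the unique solution of
$$\mathrm{OPT}(y)=\min_{|\beta|_1\le t}\ \|X\beta-y\|^2+\lambda_2\|\beta\|^2. \tag{1}$$
For centered data, read $\mathbb R^n$ as the space of centered vectors. Let $\mathcal S_\sigma$ denote soft thresholding at level $\sigma$. By the KKT conditions, a feasible $\beta$ is optimal if and only if, for some $\theta\in\mathbb R^n$ and $\sigma\ge0$,
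$$\beta=\mathcal S_\sigma(X^\top\theta),\qquad y=X\beta+\lambda_2\theta,\qquad \sigma\,(t-|\beta|_1)=0. \tag{2}$$
Rescaling $(\theta,\sigma)$ shows that every nonzero $\mathcal S_\sigma(X^\top\theta)$ is a positive multiple of some $\beta^*(y)$ with L1 norm $t$.

**SVM with hinge loss.** Let the columns of $Z\in\mathbb R^{d\times m}$ be $m$ samples multiplied by their labels. The dual problem without bias is
$$\min_{0\le\alpha_i\le C}\ \|Z\alpha\|^2-2\sum_i\alpha_i, \tag{3}$$
and $C=\infty$ is the hard-margin case. In that case, put $\alpha=\tau a$ with $a$ in the unit simplex. Minimizing over $\tau$ gives $-1/\|Za\|^2$. So if the margin $\min_a\|Za\|$ is positive, (3) is solvable, and $\alpha/|\alpha|_1$ attains the margin for every solution $\alpha$.

**Reductions.** Fix $X,\lambda_2,t$. A *$(d,m)$-reduction* is a matrix $D\in\mathbb R^{p\times m}$, with columns of L1 norm at most one, that has the following property. For every $y$ with $|\beta^*(y)|_1=t$, there are $Z\in\mathbb R^{d\times m}$ and $C\in(0,\infty]$ such that (3) is solvable and every solution satisfies
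$$\beta^*(y)=t\,D\alpha/|\alpha|_1. \tag{4}$$
The norm condition says that every nonzero $\alpha\ge0$ decodes to a feasible point. Both [1] and [3] decode in this way, with $D=[I,-I]$. We allow $D$ to depend arbitrarily on $X$, and $(Z,C)$ to depend arbitrarily on $X$ and $y$.

**Folds.** A map $\varphi:K\to\mathbb R^k$ is a *fold* if $K$ is a finite union of polyhedral cones, $\varphi$ is linear on each of them, and
$$\|\varphi(v)\|=\|v\|,\qquad \varphi(v)\cdot\varphi(v')\ge v\cdot v'\qquad\text{for all }v,v'\in K. \tag{5}$$
Given the first condition, the second says that $\varphi$ is 1-Lipschitz. Compositions of folds are folds. By *generators* of a fold we mean a finite list containing generators of each of its cones.

A pair $v,v'$ is *tight* if equality holds in (5). Points of a common cone are pairwise tight. Conversely, if the $v_i$ are pairwise tight and $v=\sum c_iv_i\in K$ with $c_i\ge0$, then
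$$\varphi(v)=\sum c_i\varphi(v_i), \tag{6}$$
because both sides have norm $\|v\|$ and their inner product is at least $\|v\|^2$.

Brehm's theorem [4] states that a 1-Lipschitz map from a finite subset of $\mathbb R^k$ to $\mathbb R^k$ extends to a continuous map $f:\mathbb R^k\to\mathbb R^k$ that is isometric on each simplex of a locally finite triangulation. It implies the following.

> **Extension property.** Every fold from $K\subseteq\mathbb R^k$ to $\mathbb R^k$ extends to a fold of $\mathbb R^k$.

Indeed, apply the theorem to $0$ and the generators $v_i$. Since $f$ is 1-Lipschitz and $\|f(v_i)\|=\|v_i\|$, it is linear on each segment $[0,v_i]$. Thus $x\mapsto\lim_{\tau\downarrow0}f(\tau x)/\tau$ is a fold with the prescribed values on the generators, and hence on $K$ by (6).

## 3 The Reduction of Elastic Net to Hard-Margin SVM

**Theorem 1.** *Let $X$ have rank $r$. There are matrices $D\in\mathbb R^{p\times m}$, with columns of L1 norm at most one, and $W\in\mathbb R^{(r+1)\times m}$, both depending only on $X$, with the following property. For all $\lambda_2,t>0$ and $y\neq0$, the hard-margin SVM with data*
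$$Z=\begin{bmatrix}XD-\frac1t\,y\mathbf 1^\top\\ \sqrt{\lambda_2}\,W\end{bmatrix}\in\mathbb R^{(n+r+1)\times m}$$
*has margin $\sqrt{\mathrm{OPT}(y)}/t$, and every dual solution satisfies (4).*

The main ingredient is the next theorem, which is proved in Section 4.

**Theorem 2.** *Every finite union of subspaces of dimension at most $k$, in any Euclidean space, has a fold into $\mathbb R^k$.*

**Reformulation.** It suffices to represent the ridge penalty exactly at possible solutions and to overestimate it elsewhere. By (2), a solution with sign vector $s\in\{0,\pm1\}^p$ lies in the subspace
$$\{\operatorname{diag}(|s|)X^\top\theta-\sigma s:\ \theta\in\mathbb R^n,\ \sigma\in\mathbb R\},$$
which has dimension at most $r+1$. Let $K$ be the union of these subspaces, and let $\varphi:K\to\mathbb R^{r+1}$ be a fold.

**Data set construction.** Subdivide the cones of $\varphi$ so that each lies in an orthant. Let the columns $v_i$ of $D$ be their nonzero generators, scaled to L1 norm one, together with the zero vector. Let $W$ have columns $\varphi(v_i)$.

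**Optimal solution.** Take $a$ in the unit simplex. Then $\beta=tDa$ is feasible for (1), and (5) gives
$$\|Wa\|^2=\sum_{i,j}a_ia_j\,\varphi(v_i)\cdot\varphi(v_j)\ge\|Da\|^2.$$
Therefore
$$t^2\|Za\|^2\ \ge\ \|X\beta-y\|^2+\lambda_2\|\beta\|^2\ \ge\ \mathrm{OPT}(y)>0. \tag{7}$$
Now expand $\beta^*/t$ in the generators of a cone that contains it. They share an orthant, so the coefficients sum to $|\beta^*|_1/t\le1$. Put the remaining weight on the zero column. For this $a$ we have $Wa=\varphi(\beta^*/t)$, so both weak inequalities in (7) are equalities. They are then equalities for every minimizer of $\|Za\|$, and uniqueness in (1) gives $tDa=\beta^*$. This proves Theorem 1. ∎

**Hinge loss and Lasso.** The same data work with the hinge loss once $C>t^2/\mathrm{OPT}(y)$, which is the L1 norm of the dual solutions.

The Elastic Net is also a Lasso with at most $2n+2$ rows. Use the design $[XD;\sqrt{\lambda_2}W;\mathbf 1^\top]$, the response $(y,0,M)$ and the budget $t$. A feasible vector $\gamma$ can be increased coordinatewise to a point of $t$ times the simplex, at L1 distance $\delta=t-\mathbf 1^\top\gamma$. For $M>t$ this lowers the loss of the last row by at least $2(M-t)\delta$. The other rows have a Lipschitz loss on the L1 ball. So for large $M$ all minimizers lie in the scaled simplex, where the argument above gives $D\gamma=\beta^*$.

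## 4 Folding Subspaces Flat

We prove Theorem 2 by induction on $k$. The case $k=0$ is trivial, so assume the theorem for $k-1$. We first show that creases can be prescribed.

**Lemma 3.** *For any finite family of linear hyperplanes in $\mathbb R^k$, there is a fold $\rho:\mathbb R^k\to\mathbb R^k$ such that no hyperplane of the family strictly separates a tight pair.*

*Proof.* Fold the union of the hyperplanes into $\mathbb R^{k-1}\times\{0\}$, extend to $\mathbb R^k$, and replace the last coordinate by its absolute value. Call the result $\rho$.

Suppose a hyperplane $H$ of the family strictly separates a tight pair $w,w'$. Let $x$ be the crossing point and $e=w'-w$. The directional derivative $\psi$ of $\rho$ at $x$ is again a fold. By (6), $\rho$ is affine on $[w,w']$, so $\psi(\pm e)=\pm e'$ for some $e'$. Applying (5) with $\pm e$ gives $\psi(h)\cdot e'=h\cdot e$ for all $h$. The vector $\psi(h+\tau e)-\psi(h)$ has norm at most $|\tau|\|e\|$ and inner product $\tau\|e\|^2$ with $e'$, so it equals $\tau e'$.

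The last coordinate of $\psi$ is nonnegative, so that of $e'$ is zero. The last coordinate of $\psi$ also vanishes on $H$, and hence on $H+\mathbb Re=\mathbb R^k$. This is impossible, because $\psi$ is isometric on some $k$-dimensional cone. ∎

We may assume that all the subspaces lie in $\mathbb R^p$ and have dimension exactly $k$. We add them one at a time, starting from $\{0\}$. Suppose $\varphi:K\to\mathbb R^k$ is a fold and $L$ is the next subspace. Let $\pi$ be the orthogonal projection onto $L$, and let $\pi^\perp=I-\pi$.

**Preparing the old fold.** We first arrange that
$$v,v'\in K\text{ tight}\quad\Longrightarrow\quad\pi^\perp v\cdot\pi^\perp v'\ge0. \tag{8}$$
For each pairwise tight set $I$ of generators, the Gram matrices of $(v_i)_{i\in I}$ and $(\varphi(v_i))_{i\in I}$ agree. Hence some linear map $M_I:\mathbb R^k\to\mathbb R^p$ sends $\varphi(v_i)$ to $v_i$ for all $i\in I$. Apply Lemma 3 to the kernels of all nonzero coordinate functionals of all the maps $\pi^\perp M_I$.

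Let $v,v'$ be tight for $\rho\circ\varphi$. Then $v,v'$ are tight for $\varphi$, and $\varphi(v),\varphi(v')$ are tight for $\rho$. Expand $v$ and $v'$ in the generators of their cones. Tightness forces all generators with positive coefficients to form a pairwise tight set $I$. So $v=M_I\varphi(v)$ and $v'=M_I\varphi(v')$. By Lemma 3, no coordinate has strictly opposite signs in $\pi^\perp v$ and $\pi^\perp v'$. Replacing $\varphi$ by $\rho\circ\varphi$ therefore gives (8).

**An indefinite form.** Let $v_i$ now be the generators of the prepared fold. Put $w_i=\varphi(v_i)$, $\hat v_i=(\pi v_i,w_i)$ and $J=\{i:v_i\notin L\}$. On $L\times\mathbb R^k$ define
$$\langle(x,w),(x',w')\rangle=w\cdot w'-x\cdot x'.$$
For a map $\psi:L\to\mathbb R^k$, condition (5) says that $\langle z,z\rangle=0$ and $\langle z,z'\rangle\ge0$ on its graph. It suffices to find a fold $\psi$ of $L$ such that
$$\langle z,\hat v_i\rangle\ge0\qquad\text{for all $z$ in the graph and all }i. \tag{9}$$
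Indeed, (9) gives $\psi(x)\cdot\varphi(v)\ge x\cdot v$ for all $x\in L$ and $v\in K$. Taking $x=v$ shows that $\psi=\varphi$ on $K\cap L$, so the two maps combine into a fold of $K\cup L$.

With $N_{ij}=w_i\cdot w_j-v_i\cdot v_j\ge0$ we have
$$\langle\hat v_i,\hat v_j\rangle=N_{ij}+\pi^\perp v_i\cdot\pi^\perp v_j. \tag{10}$$
Let $\gamma=\sum_{j\in J}c_j\hat v_j$ with $c\ge0$ and $c\ne0$. Then
$$\langle\gamma,\gamma\rangle=\sum c_ic_jN_{ij}+\Big\|\sum c_j\pi^\perp v_j\Big\|^2.$$
If the first term vanishes, the generators involved are pairwise tight, and (8) makes the second term positive. By compactness there is $\delta>0$ such that, for all such $\gamma$,
$$\langle\gamma,\gamma\rangle\ge\delta\Big(\sum c_j\Big)^2. \tag{11}$$

**Reflections.** Start with a fold $\psi:L\to\mathbb R^k$ that extends $\varphi|_{K\cap L}$. It satisfies (9) for $i\notin J$, so we may assume $J\neq\emptyset$. For $j\in J$ define
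$$R_j(z)=z+\frac{2\langle z,\hat v_j\rangle_-}{\langle\hat v_j,\hat v_j\rangle}\,\hat v_j .$$
By (10), this map preserves (9) for every $i\notin J$. We claim that it takes the graph of a fold of $L$ to the graph of another one.

For $a=\langle z,\hat v_j\rangle$ and $a'=\langle z',\hat v_j\rangle$, expansion gives
$$\langle R_jz,R_jz'\rangle=\langle z,z'\rangle+\frac{2(a_-a'_++a_+a'_-)}{\langle\hat v_j,\hat v_j\rangle}.$$
The last term is nonnegative and vanishes for $z=z'$. So the image is the graph of a norm-preserving 1-Lipschitz map on a subset of $L$. The image is a finite union of polyhedral cones, so this map is a fold.

It remains to show that its domain is all of $L$. Write $\hat v_j=(u,w)$, where $\|u\|<\|w\|$. The first component of $R_j(x,\psi(x))$ is $x+c(x)u$, where $c$ is nonnegative, Lipschitz and positively homogeneous. By Cauchy–Schwarz,
$$c(-u)\le\frac{2\|u\|(\|w\|-\|u\|)}{\|w\|^2-\|u\|^2}<1.$$
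Hence $\tau+c(x+\tau u)$ is nonnegative at $\tau=0$ and tends to $-\infty$ as $\tau\to-\infty$. At a zero $\tau$, the point $x+\tau u$ is moved to $x$. This proves the claim.

**Termination.** A *round* applies every $R_j$, $j\in J$, once in a fixed order. We show that all points $z$ with $\langle z,z\rangle=0$ stop moving after a common finite number of rounds.

Let $z_\ell$ be the position at the start of round $\ell$. Let $T_\ell$ be the sum of the coefficients of the vectors $\hat v_j$ added in that round, and let $S_\ell=\sum_{i\ge\ell}T_i$. Put $\Lambda=\max_{i,j\in J}|\langle\hat v_i,\hat v_j\rangle|$ and $Q=2\Lambda/\delta\ge2$. For $\ell<\ell'$, set $\gamma=z_{\ell'}-z_\ell$ and $a=T_\ell+\dots+T_{\ell'-1}$. The quadratic form vanishes at both $z_\ell$ and $z_{\ell'}$, so (11) gives
$$\delta a^2\le\langle\gamma,\gamma\rangle=-2\langle z_\ell,\gamma\rangle=2\langle z_{\ell'},\gamma\rangle. \tag{12}$$

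Each constraint $j\in J$ holds at some moment of round $\ell$, so $\langle z_\ell,\hat v_j\rangle\ge-\Lambda T_\ell$. Then (12) yields $a\le QT_\ell$ for every $\ell'$. Thus $S_\ell\le QT_\ell$, and
$$S_{\ell+1}\le(1-1/Q)S_\ell. \tag{13}$$

Let $J_\ell$ be the set of indices that cause a move in round $\ell$ or later, and suppose $J_\ell=J_{\ell'}\ne\emptyset$. Each constraint $j\in J_\ell$ is violated at some moment in round $\ell'$ or later, so $\langle z_{\ell'},\hat v_j\rangle\le\Lambda S_{\ell'}$. Now (12) yields $a\le QS_{\ell'}$, that is,
$$0<S_\ell\le(1+Q)S_{\ell'}.$$
Choose $N$ with $(1+Q)(1-1/Q)^N<1$. Comparing with (13) shows that $\ell'-\ell<N$. So $J_\ell$ shrinks at least once every $N$ rounds until it is empty.

After $N|J|$ rounds no point moves, which means that (9) holds for all $j\in J$ as well. Only finitely many reflections were applied, so the result is the graph of a fold. This proves Theorem 2. ∎

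## 5 Lower Bounds

### 5.1 The dimension

In Theorem 1, as in [3], the response translates a fixed polytope, and the margin encodes the objective value. Among such reductions, the dimension $n+r+1$ is optimal for essentially every design with $p>r$.

**Theorem 4.** *Let $X$ have rank $r$ and more than $r$ pairwise non-parallel nonzero columns. Fix $\lambda_2,t>0$. If a polytope $P\subset\mathbb R^d$ and a linear map $E:\mathbb R^n\to\mathbb R^d$ satisfy $\operatorname{dist}(Ey,P)^2=\mathrm{OPT}(y)$ for all $y$, then $d\ge n+r+1$.*

*Proof.* Consider the vectors $s=\operatorname{sign}(X^\top\theta)$ for generic $\theta$. For each class of parallel nonzero columns, two of these vectors differ exactly on that class. This gives more than $r$ differences with disjoint supports, so some $s$ is outside the row space of $X$. For this $s$, define the quadratic polynomial
$$q(y)=\min_{s\cdot\beta=t}\ \|X\beta-y\|^2+\lambda_2\|\beta\|^2 .$$
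By (2) with small $\sigma>0$, there is a response whose solution has sign vector $s$ and a positive multiplier. The minimizer defining $q$ and its multiplier are continuous in $y$, so $\mathrm{OPT}=q$ near that response.

On a smaller open set, $\operatorname{dist}(Ey,P)$ is the distance to the affine hull $A$ of a single face. Hence $q(y)=\operatorname{dist}(Ey,A)^2$ for all $y$. Let $T$ be the direction space of $A$ and $Y$ the range of $E$. Since $\mathrm{OPT}(y)/\|y\|^2\to1$ at infinity, $E$ is an isometry. Comparing quadratic parts gives
$$\operatorname{dist}(Ey,T)^2=\min_{s\cdot\beta=0}\ \|X\beta-y\|^2+\lambda_2\|\beta\|^2.$$
The right side is positive for $y\ne0$, so $Y\cap T=\{0\}$. It equals $\|y\|^2$ exactly when $X^\top y\in\mathbb Rs$, that is, when $X^\top y=0$. Thus $\dim(Y\cap T^\perp)=n-r$, and $\dim T\ge r$. Finally, $q>0$ everywhere, so $Y$ misses $A$ and $Y+T\neq\mathbb R^d$. Therefore $d>n+r$. ∎

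### 5.2 The number of samples

**Theorem 5.** *There is an absolute constant $c>0$ with the following property. Let $2\le n\le p$ and $p\ge48$, and let the columns of $X$ be independent uniform unit vectors. With probability at least $3/4$, for all $\lambda_2,t>0$, every $(d,m)$-reduction with $1\le d<p$ satisfies*
$$\text{(a)}\quad m\ge\exp\Big(c\,n\min\Big\{1-\frac dp,\frac1{\ln p}\Big\}\Big),\qquad\quad\text{(b)}\quad m\ge p^{-6}\Big(\frac{c\,p}{d\sqrt{\ln p}}\Big)^n.$$

Write $x_j=g_j/\|g_j\|$, where $G=[g_1,\dots,g_p]$ is a standard Gaussian matrix. Let $v_i$ be the columns of $D$ and $T_i$ their supports. Call $v_i$ *compatible* with $\theta$ if $(v_i)_j\,(g_j\cdot\theta)>0$ for all $j\in T_i$. We show that almost every $\theta$ needs a compatible column with large support, and that each such column serves few $\theta$.

**Lemma 6.** *Almost surely, the following holds for every $(d,m)$-reduction and every $\theta$ with all $g_j\cdot\theta\neq0$. There is a set $F$ of at most $d$ columns compatible with $\theta$ such that, for all $A\subseteq\{1,\dots,p\}$,*
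$$\sum_{i\in F}|T_i\cap A|\ \ge\ (n-1)|A|-n(d+1). \tag{14}$$

*Proof.* A solvable instance of (3) has a solution with at most $d$ coordinates in $(0,C)$. To see this, suppose there are more. Some $h\neq0$ supported on them has $Zh=0$. Optimality forces $\sum h_i=0$, so we can move along $h$ until another coordinate reaches a bound.

Let $s=\operatorname{sign}(X^\top\theta)$, and consider the nonempty open set
$$\Omega=\{(\theta',\sigma):\ 0<\sigma<\min_j s_j\,x_j\cdot\theta'\}.$$
For $(\theta',\sigma)\in\Omega$, the vector $X^\top\theta'-\sigma s$ is a positive multiple of a solution $\beta^*$ with $s\cdot\beta^*=|\beta^*|_1=t$. Decode $\beta^*$ from a dual solution $\alpha$ as above. Since $s\cdot v_i\le|v_i|_1\le1$, equation (4) forces $s\cdot v_i=|v_i|_1$ whenever $\alpha_i>0$. All these columns are therefore compatible with $\theta$.

Put $F=\{i:0<\alpha_i<C\}$ and $U=\{i:\alpha_i=C\}$. Then $X^\top\theta'-\sigma s$ lies in the span of $(v_i)_{i\in F}$ and $\sum_{i\in U}v_i$. There are finitely many pairs $(F,U)$, and finitely many proper subspaces cannot cover $\Omega$. So one of these spans contains the entire range of $X^\top$.

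After rescaling rows, we obtain $G^\top=HM$ with $M\in\mathbb R^{(d+1)\times n}$. The matrix $H$ has columns supported on the sets $T_i$, $i\in F$, one arbitrary column, and otherwise zero columns. Hence $G_A$ is a polynomial function of at most
$$\sum_{i\in F}|T_i\cap A|+|A|+n(d+1)$$
real parameters. If this number is below $n|A|$, then $G_A$ lies in a null set determined by the zero pattern. There are only finitely many patterns and sets $A$. ∎

**Properties of the design.** We use Chernoff bounds and three standard Gaussian facts (see [14] for the first two):

- An $L$-Lipschitz function of a standard Gaussian vector falls $u$ below its mean with probability at most $e^{-u^2/(2L^2)}$.
- For $|S|=\ell$, we have $\Pr(\|G_S\|>\sqrt n+\sqrt\ell+u)\le e^{-u^2/2}$.
- For $|S|=\ell\ge n$, $\det(G_SG_S^\top)$ is a product of independent variables $\chi^2_\ell,\dots,\chi^2_{\ell-n+1}$.

Let $\mathcal L=\{4n,8n,16n,\dots\}\cap[1,p]$, and let $B$ be the unit ball of $\mathbb R^n$. We need four events.

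*(E1) For all $S$, $\|G_S\|\le\sqrt n+\sqrt{|S|}+2\sqrt{|S|\ln p}$.* This fails with probability at most $\sum_{\ell\ge1} p^\ell p^{-2\ell}=1/(p-1)$.

*(E2) If $n\ge8\ln p$, then $\|g_j\|\ge\sqrt n/2$ for all $j$.* For such $n$, this fails with probability at most $pe^{-0.3n}\le1/p$.

*(E3) Whenever $|S|=\ell\in\mathcal L$, $\det(G_SG_S^\top)\ge p^{-5}(\ell/4)^n$.* For $q=\ell/4$ and $\nu>3\ell/4$, we have $\mathbb E(\chi^2_\nu)^{-q}=\prod_{i=1}^q(\nu-2i)^{-1}\le(\ell/4)^{-q}$. By Markov's inequality, a given $S$ fails with probability at most $p^{-5\ell/4}$. The total is at most $\sum_{\ell\in\mathcal L}p^{-\ell/4}\le2/p^2$.

*(E4) For every $d\ge1$ with $\eta:=48d/p\le1$, the set $A(\theta)=\{j:|g_j\cdot\theta|<\eta\}$ has at least $12d$ elements for at least half of all $\theta\in B$, by volume.* For fixed $\theta\in B$, its size is binomial with mean at least $p\eta/2=24d$. It is therefore below $12d$ with probability at most $e^{-3d}$. By Markov's inequality, (E4) fails with probability at most $\sum_d2e^{-3d}<0.11$.

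These probabilities sum to less than $1/4$. From now on, assume (E1)–(E4) and the conclusion of Lemma 6.

**Proof of (a).** Put $\varepsilon=1-d/p$ and $\kappa=n\min\{\varepsilon,1/\ln p\}$. Since $\beta^*(-y)=-\beta^*(y)$, we have $m\ge2$, which handles $\kappa<8$. Otherwise let $\ell=\lfloor\kappa/2\rfloor$. For $A=\{1,\dots,p\}$, the right side of (14) is at least $(\varepsilon n-2)p$. So almost every $\theta$ is compatible with a column whose support has at least $\ell$ elements.

Fix such a column $v$ and a set $S$ of $\ell$ indices in its support. Put $a_j=\operatorname{sign}(v_j)g_j$ and $h(\theta)=\sum_{j\in S}(a_j\cdot\theta)_-$. Compatibility implies $h(\theta)=0$. For standard Gaussian $\theta$, (E2) gives $\mathbb Eh\ge\ell\sqrt n/6$. By (E1), $h$ has Lipschitz constant at most $\sqrt\ell\,\|G_S\|\le4\sqrt{\ell n}$. Thus $v$ is compatible with probability at most $e^{-\ell/1152}$. It follows that $m\ge e^{\ell/1152}\ge e^{\kappa/4608}$. ∎

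**Proof of (b).** We may assume $\eta\le1$, since otherwise the bound is trivial for $c\le1/48$. Apply (14) with $A=A(\theta)$. By (E4), at least half of all $\theta\in B$ have a compatible column with $|T_i\cap A(\theta)|\ge4n$.

Fix a column $v$ with support $T$, define $a_j$ as before, and fix $\ell\in\mathcal L$. Let $\mathcal R$ be the set of $\theta\in B$ compatible with $v$ for which $S(\theta)=T\cap A(\theta)$ has size in $[\ell,2\ell)$. Define
$$\Psi(\theta)=\theta-\mu\sum_{j\in T}(\eta-a_j\cdot\theta)_+\,a_j,\qquad\mu=\frac1{8\eta\ell\sqrt{\ln p}}.$$
This piecewise affine map is the gradient of a strictly convex function, so it is injective.

On $\mathcal R$, only indices in $S=S(\theta)$ contribute to the sum, each with a coefficient of at most $\eta$. By (E1),
$$\|\Psi(\theta)-\theta\|\le\mu\eta\sqrt{|S|}\,\|G_S\|\le4\mu\eta|S|\sqrt{\ln p}\le1.$$
Hence $\Psi(\mathcal R)\subseteq2B$. By (E3), applied to an $\ell$-element subset of $S$, the Jacobian determinant almost everywhere on $\mathcal R$ is
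$$\det(I+\mu G_SG_S^\top)\ge p^{-5}(\mu\ell/4)^n.$$
A change of variables gives
$$\frac{\operatorname{vol}\mathcal R}{\operatorname{vol}B}\le p^5\Big(\frac8{\mu\ell}\Big)^n=p^5\big(64\eta\sqrt{\ln p}\big)^n.$$
There are at most $m|\mathcal L|\le mp/2$ sets $\mathcal R$, and together they cover half of $B$. This proves (b) for every $c\le1/3072$. ∎

A bias term adds one linear equation to (3). The same proof then applies with $d+1$ in place of $d$.

**Sharpness of the exponent.** Let $n<d<p$. Split the features into $\lfloor d/(n+1)\rfloor$ blocks of size at most $b=O(np/d)$. For each block, cut the halfspace $\sigma\ge0$ of $\mathbb R^{n+1}$ by the coordinate hyperplanes and the hyperplanes $x_j\cdot\theta=\pm\sigma$. The resulting cones are pointed and have at most $2\binom{2b+n+1}{n}$ extreme rays in total. On each cone, the block of $\mathcal S_\sigma(X^\top\theta)$ is linear and stays in one orthant. Take the nonzero images of the rays, scaled to L1 norm one, as the columns of $D$. Then $m\le p\cdot O(p/d)^n$.

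By Carathéodory's theorem, every $\beta^*/t$ of L1 norm one is a convex combination $\sum a_iv_i$ of at most $d$ columns, with $a_i>0$. Give these columns the samples $e_i/\sqrt{a_i}$, for orthonormal vectors $e_i$. Give all others the sample $2\sum_i\sqrt{a_i}\,e_i$. The unique hard-margin dual solution is $\alpha=a$, so $D$ is a $(d,m)$-reduction.

Consequently, for fixed $\gamma>0$, $n<d\le p^{1-\gamma}$ and $n\to\infty$, the least possible $m$ for the designs of Theorem 5 is
$$m=(p/d)^{(1\pm o(1))\,n}.$$
This upper bound builds $Z$ from the solution. It shows that (b) is sharp in its model, but it is not an algorithm.

## 6 Related Work

The closest works are SVEN [1], the augmentation of Zou and Hastie [2], and Jaggi's equivalence [3]. From [3] we take the translation by the response and the idea of forcing Lasso solutions into the simplex. We know of no earlier reduction of the Elastic Net to a Lasso or hinge-loss SVM whose dimension is independent of $p$, and of no earlier trade-off between dimension and sample size for such reductions.

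Theorem 2 belongs to the study of piecewise isometries. Zalgaller's theorem [5] and its extensions by Krat and Akopyan (see [6]) map $k$-dimensional polyhedral spaces piecewise isometrically to $\mathbb R^k$. Those maps do not increase distances measured *within* the space. Inequality (7) needs the stronger property that *ambient* distances do not increase. Bern and Hayes [7] fold polyhedral surfaces flat, and Abel et al. [8] solve the fold-and-cut problem for convex polyhedra in every dimension. Both avoid self-crossings, which we allow. Reflections were used to build compact optimization models by Ben-Tal and Nemirovski [9] and by Kaibel and Pashkovich [10]. Our iteration adapts the reflection method of Motzkin and Schoenberg [11] to an indefinite form.

Theorem 5 treats the decoder as a data structure for halfspace range searching in the semigroup model. Counting only points near the boundary of the query is an idea from the lower bounds of Brönnimann, Chazelle and Pach [12] and of Arya, Mount and Xia [13]. The latter prove a trade-off of the same shape as (b) in fixed dimension. We need explicit dependence on $n$, and obtain it from the classical device of measuring the image of a convex gradient map. The parameter count in Lemma 6 is the one that shows generic matrices to be rigid [15].

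## 7 Conclusion

The squared hinge loss is not needed to make the dimension of the SVM independent of $p$, since a hard margin and $2n+1$ dimensions suffice. It is, however, what lets SVEN keep both the dimension and the number of samples small. In the regime of the table, no exact, linearly decoded reduction to the ordinary hinge loss can do both.

**Discussion.** Our construction gives a finite number of samples but no useful upper bound on it. We do not know whether a reduction of the form in Theorem 1 can attain the size $(p/n)^{O(n)}$. The lower bound of Theorem 5 concerns exact decoding by (4), and leaves approximate reductions and nonlinear decoders open.
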